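# Near-Optimal Koopman Dictionary Refinement: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest principal angle between a space of observables and its Koopman image measures how far a linear model on that space can be trusted. We study how to extract from a given dictionary a large subspace on which this angle is small. Pruning by principal vectors can discard the whole dictionary even when most of it is nearly invariant. We give a polynomial-time algorithm that competes with every subspace of the dictionary. For a measure-preserving system and any $k<r$, it returns a $k$-dimensional subspace whose invariance error is at most $(\sqrt r+\sqrt k)/(\sqrt r-\sqrt k)$ times the smallest angle attainable in dimension $r$. The factor is independent of the system and of the dictionary size. For an arbitrary Koopman operator, the corresponding bound carries one extra factor, the eigenvector condition number $\kappa$ of the competing model. We prove that it is NP-hard to replace $\kappa$ by $\kappa^{1-\eta}$, and that a constant loss is unavoidable even for measure-preserving systems. For such systems, we also show that a semidefinite program determines, up to a universal constant, the best angle among subspaces containing prescribed observables. All guarantees use only the three matrices of residual dynamic mode decomposition.

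## 1. Introduction

Koopman methods model a nonlinear system by a linear map on a finite-dimensional space of observables. Extended dynamic mode decomposition (EDMD) [27] fits this map once a dictionary has been chosen. The span of the dictionary is seldom invariant, and the part of the dynamics that leaves it corrupts both spectra and forecasts.

This defect can now be measured. Conradie, Boullé, Loiseau, Brunton and Colbrook [10] compute the principal angles between a dictionary and its Koopman image from snapshot data. They also ask how a dictionary should be refined when the angles are large, and propose the principal angle decomposition (PAD), which keeps the principal observables with small angles. Shah and Cortés [24, Problem 3.1] pose refinement as an optimization problem: find a subspace of maximal dimension whose largest angle meets a given tolerance. They regard an exact solution as computationally prohibitive, and their algorithms meet the tolerance without aiming at maximal dimension.

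The difficulty is that discarding an observable changes the angles of all the others. A direction that looked reliable may have been mapped onto the one just removed. When a pruning method returns little, one cannot tell whether the dictionary or the method is at fault. This leads to the following question:

> *Can one efficiently find a subspace of the dictionary that is nearly as large and nearly as invariant as the best one, and certify that nothing much better exists?*

We answer this question and locate the limit of efficient refinement. Write $\theta(\mathcal S)$ for the largest principal angle between a subspace $\mathcal S$ and its image.

- **Measure-preserving systems.** One semidefinite program (SDP), followed by a rounding step, produces a $k$-dimensional subspace $\mathcal W$ with
$$\sin\theta(\mathcal W)\le\frac{\sqrt r+\sqrt k}{\sqrt r-\sqrt k}\;\theta(\mathcal S)$$
for *every* subspace $\mathcal S$ of the dictionary of dimension at least $r>k$. The factor is $3$ when $k=r/4$, and at most $4/\gamma$ when $k\le(1-\gamma)r$.
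- **General systems.** The method extends to dissipative dynamics and to reproducing kernel Hilbert spaces (RKHSs), with an extra factor $\kappa(\mathcal S)$, the eigenvector condition number of EDMD on $\mathcal S$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller power of $\kappa(\mathcal S)$.
- **Prescribed observables.** For measure-preserving systems, a second SDP determines how invariant a subspace containing given observables can be, up to a universal constant.

The main idea is to relax a subspace to a weighted family of approximate eigenfunctions. This relaxation is convex, and restricted invertibility converts such a family back into a subspace at a cost independent of the dimension.

| Task | Method | Theoretical result |
|---|---|---|
| Refinement with an optimality certificate | Algorithm 3.1 | Theorem 3.1 |
| Forecast bounds and finite data | Algorithm 3.1 | Corollaries 3.4, 3.5 |
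| Limits of efficient refinement | Reductions | Theorem 4.1 |
| Retaining prescribed observables | Program (5.1) | Theorem 5.1 |

*Table 1. The main results.*

Section 2 fixes notation and reviews earlier work. Section 3 presents the algorithm and its guarantees, Section 4 proves the hardness results, and Section 5 treats prescribed observables.

## 2. Data-driven invariance

### 2.1. The Koopman operator and its Galerkin matrices

The Koopman operator of a system $x_{n+1}=F(x_n)$ is $\mathcal Kg=g\circ F$. We assume that it is bounded on a complex Hilbert space $\mathcal H$. If $\mathcal H=L^2(\omega)$ and $F$ preserves $\omega$, then $\mathcal K$ is an isometry, and we call this the *measure-preserving case*. On an RKHS, $\mathcal K$ may be replaced throughout by its adjoint, as in [10]. All subspaces are complex.

Let $\Psi=[\psi_1\ \cdots\ \psi_N]:\mathbb C^N\to\mathcal H$ be a linearly independent dictionary with span $\mathcal V$. As in [24], we assume that $\mathcal K$ is injective on $\mathcal V$. Let $s_-$ and $s_+$ be the smallest and largest singular values of $\mathcal K|_{\mathcal V}$. Our input consists of the matrices used by residual dynamic mode decomposition (ResDMD) [9]:
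$$\mathbf G=\Psi^*\Psi,\qquad \mathbf A=\Psi^*\mathcal K\Psi,\qquad \mathbf L=(\mathcal K\Psi)^*\mathcal K\Psi .$$
Their estimation from snapshots is treated in Section 3.4. In Sections 3 and 5 we orthonormalize the dictionary, so that $\mathbf G=I$. Following [10], we factor
$$\begin{pmatrix}\mathbf G&\mathbf A\\ \mathbf A^*&\mathbf L\end{pmatrix}=[\mathbf C_1\ \mathbf C_2]^*[\mathbf C_1\ \mathbf C_2],\qquad\text{so that}\qquad \|\Psi x+\mathcal K\Psi y\|=\|\mathbf C_1x+\mathbf C_2y\|.$$
Matrix norms are operator norms, $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $\dagger$ denotes the pseudoinverse.

### 2.2. Principal angles

Let $\mathcal S\subset\mathcal V$ be nonzero. Since $\dim\mathcal{KS}=\dim\mathcal S$, the largest principal angle satisfies
$$\sin\theta(\mathcal S)=\max_{0\ne g\in\mathcal S}\frac{\operatorname{dist}(\mathcal Kg,\mathcal S)}{\|\mathcal Kg\|}=\max_{0\ne g\in\mathcal S}\frac{\operatorname{dist}(g,\mathcal{KS})}{\|g\|}=\|P_{\mathcal S}-P_{\mathcal{KS}}\|.\tag{2.1}$$
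The first maximum is the worst relative one-step error of EDMD on $\mathcal S$, known as the invariance proximity [15]. Our benchmark is
$$\Theta_r=\min\{\theta(\mathcal S):\mathcal S\subset\mathcal V,\ \dim\mathcal S\ge r\}.$$
We let $\kappa(\mathcal S)$ be the infimum of the condition numbers of eigenbases of the EDMD operator $A_{\mathcal S}=P_{\mathcal S}\mathcal K|_{\mathcal S}$. It is infinite if no eigenbasis exists.

In the measure-preserving case, write $A_{\mathcal S}=T_{\mathcal S}|A_{\mathcal S}|$ with $T_{\mathcal S}$ unitary. This unitary is the measure-preserving EDMD operator [8]. Since $|A_{\mathcal S}|\succeq\cos\theta(\mathcal S)\,I$, every $g\in\mathcal S$ satisfies
$$\|\mathcal Kg-T_{\mathcal S}g\|^2=2\|g\|^2-2\langle|A_{\mathcal S}|g,g\rangle\le\theta(\mathcal S)^2\|g\|^2.\tag{2.2}$$

### 2.3. Related methods

**Subspace pruning.** Haseli and Cortés compute the maximal exactly invariant subspace of a dictionary [13] and give a version with a tunable tolerance [14]. Shah and Cortés [24] repeatedly remove one or several principal vectors with large angles. They prove that exact eigenfunctions are retained, and they bound the loss of individual approximate ones. PAD [10] performs a single truncation of this kind. Hong, Li, Colbrook and Lyu [17] select a subset of the given dictionary functions by detecting block structure in the EDMD matrix. We know of no earlier guarantee against all subspaces at a positive tolerance, and of no earlier hardness proof.

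**Rectangular pencils.** ResDMD [9] tests candidate eigenpairs one at a time. Small individual residuals do not give a small angle for the span, because the vectors may be nearly dependent and their residuals may align. Kressner, Mengi, Nakić and Truhar [19] characterize the related distance to a pencil with several eigenvalues by a nonconvex singular value optimization.

**Column selection.** Restricted invertibility is due to Bourgain and Tzafriri [5]. Our rounding uses the barrier method of Batson, Spielman and Srivastava [2, 25]. Lemma 3.3 is Youssef's two-barrier argument [28], with the same constants, applied to two different families of vectors. The use of two families follows Boutsidis, Drineas and Magdon-Ismail [6]. What is new here is the relaxation that brings Koopman invariance within reach of this technique.

**Almost commuting matrices.** The subspace in Section 3.1 is an instance of Berg's technique [3]. Section 5 uses the sharp form of Lin's theorem [20] proved by Kachkovskiy and Safarov [18]. The link between that theorem and almost invariant projections goes back to Davidson [11]. Related reductions involving unitaries appear in [12, 16].

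## 3. Near-optimal refinement

### 3.1. An example where pruning by angles fails

Suppose that $\mathcal K$ is an isometry and the observables $e_j=\mathcal K^jg$ are orthonormal. A nonconstant Fourier mode for the cat map has this property. Take the delay dictionary $\mathcal V=\operatorname{span}\{e_0,\dots,e_{N-1}\}$.

One principal angle equals $\pi/2$, with principal observable $e_0$, and the others vanish. Removing $e_0$ leaves a shorter delay dictionary with the same defect. Repeated removal of principal vectors with large angles therefore returns $\{0\}$ for every angle tolerance below $\pi/2$.

Nevertheless, $\mathcal V$ contains large, nearly invariant subspaces. For $N/2<r<N$, set
$$\phi=\frac{\pi}{2(N-r+1)},\qquad \phi_j=\min\{(j+1)\phi,\pi/2\},\qquad v_j=\sin\phi_j\,e_j+\cos\phi_j\,e_{j+r}\quad(0\le j<r).$$
The $v_j$ are orthonormal and lie in $\mathcal V$. With indices taken modulo $r$, the vector $\mathcal Kv_j$ makes an angle of at most $\phi$ with $v_{j+1}$ and is orthogonal to the other $v_i$. Hence $\Theta_r\le\phi$.

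If $4$ divides $N$, then Theorem 3.1 below, with $r=3N/4$ and $k=N/2$, gives a subspace of dimension $N/2$ with $\sin\theta\le63/N$.

### 3.2. Computing the refined dictionary

We describe an approximate eigenfunction by a pair $(z,\mu)$ with $\mu\mathcal K\Psi z\approx\Psi z$, so that $\mu$ is a reciprocal eigenvalue. For $\Gamma\subset\mathbb C\setminus\{0\}$, let $\mathscr M(\Gamma)$ be the cone of finite sums
$$\mathbf M=\begin{pmatrix}\mathbf M_{11}&\mathbf M_{12}\\ \mathbf M_{21}&\mathbf M_{22}\end{pmatrix}=\sum_i\begin{pmatrix}z_i\\ \mu_iz_i\end{pmatrix}\begin{pmatrix}z_i\\ \mu_iz_i\end{pmatrix}^{\!*},\qquad z_i\in\mathbb C^N,\ \mu_i\in\Gamma.\tag{3.1}$$
The residuals $\rho_i=(\mu_i\mathbf C_2-\mathbf C_1)z_i$ enter through a linear function of $\mathbf M$:
$$\mathcal R(\mathbf M)=[-\mathbf C_1\ \ \mathbf C_2]\,\mathbf M\,[-\mathbf C_1\ \ \mathbf C_2]^*=\sum_i\rho_i\rho_i^*.$$
Fix $0<h\le1/2$. We use two choices of $\Gamma$.

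**The unit circle.** In the measure-preserving case, take $\Gamma=\mathbb T$ and $h=1/2$. Then
$$\mathscr M(\mathbb T)=\{\mathbf M\succeq0:\mathbf M_{11}=\mathbf M_{22}\}.$$
This follows from a standard factorization argument [23]. Given $\mathbf M$ in the set on the right, write $\mathbf M=\binom{Z_1}{Z_2}\binom{Z_1}{Z_2}^*$ with $2N$ columns. Since $Z_1Z_1^*=Z_2Z_2^*$, we have $Z_2=Z_1U$ for a unitary $U$. Diagonalize $U=QDQ^*$. The columns of $Z_1Q$ and the diagonal entries of $D$ give (3.1). The other inclusion is immediate.

**A grid.** In general, let $\Gamma=\Gamma_h$ be a finite set such that every $\mu$ with $1/(2s_+)\le|\mu|\le3/s_-$ has some $\mu'\in\Gamma_h$ with $|\mu'/\mu-1|\le h$. A logarithmic polar grid with $O(h^{-2}\log(2s_+/s_-))$ points suffices. The cone consists of the matrices
$$\sum_{\mu\in\Gamma_h}\begin{pmatrix}1&\bar\mu\\ \mu&|\mu|^2\end{pmatrix}\otimes Y_\mu,\qquad Y_\mu\succeq0,$$
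and diagonalizing each $Y_\mu$ gives (3.1).

In both cases the following is an SDP in the variables $(t,\mathbf M,\Pi)$:
$$\begin{aligned}\tau_r^2=\min\ t\quad\text{subject to}\quad&\mathbf M\in\mathscr M(\Gamma),\qquad \Pi\preceq\mathbf M_{11}\preceq h^{-2}I,\\ &0\preceq\Pi\preceq I,\qquad \operatorname{tr}\Pi=r,\\ &\mathcal R(\mathbf M)\preceq tI,\qquad \operatorname{tr}\mathcal R(\mathbf M)\le rt.\end{aligned}\tag{3.2}$$
The constraints on $\Pi$ ask the family to cover $r$ dimensions, possibly fractionally. The first residual constraint stops the residuals from aligning. The second stops poor eigenfunctions from hiding behind small weights. The program is feasible, and the minimum is attained by compactness.

**Algorithm 3.1. Dictionary refinement.**

**Input:** Matrices $\mathbf G,\mathbf A,\mathbf L$, integers $1\le k<r\le N$, and $\Gamma,h$ as above.

1. Solve (3.2) and decompose $\mathbf M$ as in (3.1).
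2. Set $a_i=\Pi^{1/2}(\mathbf M_{11}^\dagger)^{1/2}z_i$ and $b_i=\rho_i/\tau_r$, with $b_i=0$ if $\tau_r=0$.
3. Select indices $i_1,\dots,i_k$ and weights $w_1,\dots,w_k$ by the iteration in the proof of Lemma 3.3.
4. Set $\Phi=\Psi[\sqrt{w_1}z_{i_1}\ \cdots\ \sqrt{w_k}z_{i_k}]$ and $\Lambda=\operatorname{diag}(\mu_{i_1}^{-1},\dots,\mu_{i_k}^{-1})$.

**Output:** The subspace $\mathcal W=\operatorname{ran}\Phi$, the diagonal model $\Lambda$, and the certificate $\tau_r$.

The SDP has $O(N^2)$ variables for the circle and $O(N^2|\Gamma_h|)$ for the grid. The remaining steps are linear algebra. The algorithm therefore runs in time polynomial in these sizes, in the usual sense that SDPs and eigenproblems are solved to a prescribed accuracy. We state the results in exact arithmetic. The rounding applies to any feasible point of (3.2), with $\sqrt t$ in place of $\tau_r$.

### 3.3. The approximation guarantee

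**Theorem 3.1 (Near-optimal refinement).** *Let $\varrho=(\sqrt r+\sqrt k)/(\sqrt r-\sqrt k)$. The output of Algorithm 3.1 satisfies $\dim\mathcal W=k$ and $\sin\theta(\mathcal W)\le\varrho\,\tau_r$.*

*(i) In the measure-preserving case, with $\Gamma=\mathbb T$, we have $\tau_r\le\Theta_r$. Hence*
$$\sin\theta(\mathcal W)\le\varrho\,\Theta_r.\tag{3.3}$$

*(ii) In general, with $\Gamma=\Gamma_h$, every $\mathcal S\subset\mathcal V$ with $\dim\mathcal S\ge r$ satisfies $\min\{\tau_r,1\}\le\kappa(\mathcal S)(\tan\theta(\mathcal S)+2h)$. Hence*
$$\sin\theta(\mathcal W)\le\varrho\,\kappa(\mathcal S)\,\bigl(\tan\theta(\mathcal S)+2h\bigr).\tag{3.4}$$

The proof rests on two lemmas. The first produces feasible points of (3.2), and the second rounds them.

**Lemma 3.2.** *Let $Z\in\mathbb C^{N\times r}$ have all its singular values in $[1,1/h]$, and let $D$ be diagonal with entries in $\Gamma$. Then $\tau_r\le\|\mathcal K\Psi ZD-\Psi Z\|$.*

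*Proof.* Take $\mathbf M=\binom{Z}{ZD}\binom{Z}{ZD}^*$, and let $\Pi$ be the projection onto $\operatorname{ran}Z$. Then $\Pi\preceq ZZ^*\preceq h^{-2}I$. Moreover, $\mathcal R(\mathbf M)=EE^*$, where $E=\mathbf C_2ZD-\mathbf C_1Z$ has $r$ columns. Both residual constraints therefore hold with $t=\|E\|^2$. ∎

**Lemma 3.3.** *Let $(a_i)$ and $(b_i)$ be vectors with a common finite index set. Suppose that*
$$\Pi=\sum_ia_ia_i^*\preceq I,\qquad \Xi=\sum_ib_ib_i^*\preceq I,\qquad \operatorname{tr}\Xi\le r=\operatorname{tr}\Pi.$$
*Let $1\le k<r$ and $\alpha=\sqrt{k/r}$. One can compute indices $i_j$ and weights $w_j>0$, for $1\le j\le k$, such that*
$$\sigma_{\min}\bigl([\sqrt{w_j}\,a_{i_j}]_{j=1}^k\bigr)\ge1-\alpha,\qquad \bigl\|[\sqrt{w_j}\,b_{i_j}]_{j=1}^k\bigr\|\le1+\alpha.$$

*Proof.* Define
$$d=\frac{1-\alpha}{\alpha r},\qquad e=\frac{1+\alpha}{\alpha r},\qquad l_j=1-\alpha-jd,\qquad u_j=1+\alpha+je.$$
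Then $l_k=(1-\alpha)^2$ and $u_k=(1+\alpha)^2$. After $j$ selections, let $X=\sum_{m\le j}w_ma_{i_m}a_{i_m}^*$ and $Y=\sum_{m\le j}w_mb_{i_m}b_{i_m}^*$. We maintain two properties.

- (a) $X$ has exactly $j$ nonzero eigenvalues, all greater than $l_j$, and $\operatorname{tr}[\Pi(X-l_jI)^{-1}]\le-r/(1-\alpha)$.
- (b) $Y\prec u_jI$ and $\operatorname{tr}[\Xi(u_jI-Y)^{-1}]\le r/(1+\alpha)$.

Both hold for $j=0$, and for $j=k$ they give the lemma. Assume that they hold for some $j<k$.

*Lower barrier.* Write $l=l_j$, $l'=l_{j+1}$, $R=(X-lI)^{-1}$ and $R'=(X-l'I)^{-1}$. Then $RR'\succ0$, so
$$\Delta=\operatorname{tr}[\Pi(R-R')]=d\operatorname{tr}(\Pi RR')>0.$$
Let $Q$ be the projection onto $\ker X$. Since $R\succeq-Q/l$, property (a) gives $\operatorname{tr}(\Pi Q)/l\ge r/(1-\alpha)$. Therefore
$$\Delta\ge\frac{d\operatorname{tr}(\Pi Q)}{ll'}\ge\frac1{\alpha l'}\ge\frac1{l'}.$$
Checking separately on $\ker X$ and $\operatorname{ran}X$ shows that $R'^2\preceq(l/l')RR'$. Using $\Pi\preceq I$ and $l=l'+d$, we obtain
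$$\operatorname{tr}(\Pi R'\Pi R')\le\operatorname{tr}(\Pi R'^2)\le\Delta\Bigl(\frac1d+\frac1{l'}\Bigr).$$
Define $\mathcal L(a)=-a^*R'a-a^*R'\Pi R'a/\Delta$. The last two displays give
$$\sum_i\mathcal L(a_i)\ge-\operatorname{tr}(\Pi R)+\Delta-\frac1d-\frac1{l'}\ge\frac r{1-\alpha}-\frac1d=r.$$

*Upper barrier.* Let $S=(u_jI-Y)^{-1}$ and $S'=(u_{j+1}I-Y)^{-1}$. If $\Xi\neq0$, then
$$\Delta'=\operatorname{tr}[\Xi(S-S')]\ge e\operatorname{tr}(\Xi S'^2)>0.$$
Define $\mathcal U(b)=b^*S'b+b^*S'\Xi S'b/\Delta'$. Since $\Xi\preceq I$,
$$\sum_i\mathcal U(b_i)\le\operatorname{tr}(\Xi S')+\frac1e<\frac r{1+\alpha}+\frac1e=r.$$
If $\Xi=0$, set $\mathcal U=0$. Property (b) is then automatic.

*Selection.* By the two sums, some $i$ satisfies $\mathcal L(a_i)>\mathcal U(b_i)\ge0$. Select it with weight $w=1/\mathcal L(a_i)$, and write $a=a_i$, $b=b_i$. We have $a^*R'a<0$ and $\Pi\succeq aa^*$, so
$$w^{-1}+a^*R'a=-\frac{a^*R'\Pi R'a}{\Delta}\le-\frac{|a^*R'a|^2}{\Delta}<0.$$
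Adding $waa^*$ therefore changes the sign of $\det(X-l'I)$. By interlacing, exactly one more eigenvalue lies above $l'$. The new matrix has rank at most $j+1$, so its other eigenvalues vanish. The Sherman–Morrison formula gives
$$\operatorname{tr}[\Pi(X+waa^*-l'I)^{-1}]=\operatorname{tr}(\Pi R')+\Delta=\operatorname{tr}(\Pi R).$$
This proves (a) for $j+1$.

Since $w^{-1}>\mathcal U(b)\ge b^*S'b$, we have $Y+wbb^*\prec u_{j+1}I$. The new upper potential is
$$\operatorname{tr}(\Xi S')+\frac{b^*S'\Xi S'b}{w^{-1}-b^*S'b}\le\operatorname{tr}(\Xi S')+\Delta'=\operatorname{tr}(\Xi S),$$
which proves (b) for $j+1$. ∎

*Proof of Theorem 3.1.* Because $0\preceq\Pi\preceq\mathbf M_{11}$, the matrix $\Pi^{1/2}(\mathbf M_{11}^\dagger)^{1/2}$ is a contraction, and $\sum_ia_ia_i^*=\Pi$. The residual constraints in (3.2) are exactly the hypotheses on $(b_i)$ in Lemma 3.3. That lemma gives, for all $c\in\mathbb C^k$,
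$$\|\Phi c\|\ge(1-\alpha)\|c\|,\qquad \|\mathcal K\Phi\Lambda^{-1}c-\Phi c\|\le(1+\alpha)\tau_r\|c\|.\tag{3.5}$$
Thus $\dim\mathcal W=k$. Since $\mathcal K\Phi\Lambda^{-1}c\in\mathcal{KW}$ and $\varrho=(1+\alpha)/(1-\alpha)$, formula (2.1) gives $\sin\theta(\mathcal W)\le\varrho\tau_r$.

(i) Let $\dim\mathcal S\ge r$. Take as the columns of $\Psi Z$ any $r$ orthonormal eigenvectors of $T_{\mathcal S}$, and let $D$ contain the reciprocals of their eigenvalues. By (2.2), $\|\mathcal K\Psi ZD-\Psi Z\|\le\theta(\mathcal S)$. Lemma 3.2 gives $\tau_r\le\theta(\mathcal S)$.

(ii) Write $\theta=\theta(\mathcal S)$. We may assume that $\kappa(\mathcal S)(\tan\theta+2h)<1$, so that $\theta<\pi/4$ and $\kappa(\mathcal S)<1/(2h)$. Fix $\kappa'$ with $\kappa(\mathcal S)<\kappa'<1/(2h)$. Choose $r$ eigenvectors of $A_{\mathcal S}$, forming the columns of $\Psi Z$, such that the singular values of $Z$ lie in $[1,\kappa']$. Let $\Lambda_0$ be the diagonal matrix of their eigenvalues.

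For $g\in\mathcal S$, formula (2.1) gives
$$\|\mathcal Kg-A_{\mathcal S}g\|\le\tan\theta\,\|A_{\mathcal S}g\|,\qquad \|A_{\mathcal S}g\|\le\|\mathcal Kg\|\le\sqrt2\,\|A_{\mathcal S}g\|.$$
The eigenvalues therefore have moduli in $[s_-/\sqrt2,s_+]$. Taking $g=\Psi Z\Lambda_0^{-1}c$ yields
$$\|\mathcal K\Psi Z\Lambda_0^{-1}-\Psi Z\|\le\kappa'\tan\theta,\qquad \|\mathcal K\Psi Z\Lambda_0^{-1}\|\le\sqrt2\,\kappa'.$$
Choose a diagonal $D$ with entries in $\Gamma_h$ and $\|\Lambda_0D-I\|\le h$. Then
$$\|\mathcal K\Psi ZD-\Psi Z\|\le\kappa'(\tan\theta+\sqrt2\,h).$$
Apply Lemma 3.2 and let $\kappa'\downarrow\kappa(\mathcal S)$. Finally, (3.4) follows because $\sin\theta(\mathcal W)\le\varrho\min\{\tau_r,1\}$. ∎

Theorem 3.1 also solves the tolerance version of the problem approximately. Given $\epsilon,\gamma\in(0,1)$, run the algorithm for every $r$ with $k=\lfloor(1-\gamma)r\rfloor\ge1$. Keep the largest output with $\sin\theta(\mathcal W)\le\epsilon$, or $\{0\}$ if there is none. We have $\varrho=(1+\alpha)^2/(1-\alpha^2)\le4/\gamma$. In the measure-preserving case, it follows that
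$$\dim\mathcal W\ge\lfloor(1-\gamma)\dim\mathcal S\rfloor\qquad\text{for every }\mathcal S\subset\mathcal V\text{ with }\theta(\mathcal S)\le\gamma\epsilon/4.$$

### 3.4. Forecasts and finite data

The output is already a Koopman mode decomposition. Its multi-step error can be bounded without the first-order approximation used in the computable bounds of [10].

**Corollary 3.4 (Forecast error).** *For every $g=\Phi c\in\mathcal W$ and $n\ge1$,*
$$\|\mathcal K^ng-\Phi\Lambda^nc\|\le\varrho\,\tau_r\|g\|\sum_{j=1}^n\|\mathcal K^{n-j}\|\,\|\Lambda\|^j.$$
*In the measure-preserving case, the right-hand side equals $n\varrho\tau_r\|g\|$ and is at most $n\varrho\,\Theta_r\|g\|$.*

*Proof.* Apply (3.5) to the identity
$$\mathcal K^n\Phi-\Phi\Lambda^n=\sum_{j=1}^n\mathcal K^{n-j}(\mathcal K\Phi\Lambda^{-1}-\Phi)\Lambda^j.\qquad∎$$

Sampling changes the guarantees only by a multiplicative factor.

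**Corollary 3.5 (Finite data).** *Let $\mathcal H=L^2(\omega)$ for a probability measure $\omega$, and suppose that $\|f\|_\infty^2\le\nu\|f\|^2$ on $\mathcal V+\mathcal{KV}$. Let $0<\eta\le1/2$ and $0<p<1$. Run Algorithm 3.1 on the empirical matrices from*
$$M\ge3\nu\eta^{-2}\log(4N/p)$$
*independent pairs $(x,F(x))$ with $x\sim\omega$. With probability at least $1-p$, the bounds (3.3) and (3.4) hold for the true angles, with $\varrho$ replaced by $\varrho(1+\eta)/(1-\eta)$.*

*Proof.* Let $\|\cdot\|_M$ be the empirical norm. The matrix Chernoff inequality [26, Theorem 1.1], applied in an orthonormal basis of $\mathcal V+\mathcal{KV}$, shows that
$$(1-\eta)\|f\|^2\le\|f\|_M^2\le(1+\eta)\|f\|^2\qquad(f\in\mathcal V+\mathcal{KV})$$
outside an event of probability at most $4Ne^{-\eta^2M/(3\nu)}\le p$. Put $\chi=\sqrt{(1+\eta)/(1-\eta)}\le\sqrt3$.

Take the observables $\Psi Z$ from the proof of Theorem 3.1, which satisfy $\|Z\|\le1/(2h)$, and divide them by $\sqrt{1-\eta}$. Their empirical singular values lie in $[1,1/h]$, and their empirical residual is at most $\chi$ times the bound in that proof. The empirical $s_\pm$ are within a factor $\chi$ of the true values, so the empirical grid still covers the required reciprocal eigenvalues.

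Lemmas 3.2 and 3.3 use only the three matrices, so they apply in the empirical norm. By (2.1), converting the sine of the resulting angle to the true norm costs a second factor $\chi$. ∎

## 4. Optimality of the guarantees

We now show that a constant loss in (3.3) and the condition number in (3.4) are features of the problem. The inputs below have rational real and imaginary parts.

**Theorem 4.1 (Hardness of refinement).**

*(i) There is $\gamma_0>0$ with the following property. Given the matrices $\mathbf G,\mathbf A,\mathbf L$ of an invertible measure-preserving system, an integer $r$ and $\delta_0>0$, it is NP-hard to distinguish between the following cases:*

- *$\Theta_r\le\delta_0$;*
- *every $\mathcal W\subset\mathcal V$ with $\dim\mathcal W\ge(1-\gamma_0)r$ has $\sin\theta(\mathcal W)>1.15\,\delta_0$.*

*(ii) Fix $c,\eta\in(0,1)$. Given $\mathbf G,\mathbf A,\mathbf L$ and numbers $r,\kappa,\delta_0$, it is NP-hard to distinguish between the following cases:*

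- *some $\mathcal S\subset\mathcal V$ has $\dim\mathcal S\ge r$, $\kappa(\mathcal S)\le\kappa$ and $\tan\theta(\mathcal S)\le\delta_0$;*
- *every $\mathcal W\subset\mathcal V$ with $\dim\mathcal W\ge cr$ has $\sin\theta(\mathcal W)>\kappa^{1-\eta}\delta_0$.*

*Part (ii) holds for stable linear systems with $s_+/s_-\le3$, with $\kappa\ge N$, and with $\kappa$ and $1/\delta_0$ bounded by polynomials in $N$.*

On the instances in (ii), Algorithm 3.1 with $h=\delta_0$ runs in polynomial time and achieves $3\varrho\kappa\delta_0$ in the first case. The exponent of $\kappa$ in (3.4) is therefore optimal unless $\mathrm P=\mathrm{NP}$.

We use two known gap results [4]. There are constants $\gamma_0>0$ and $0<\beta_0<\alpha_0\le1$ for which the following distinctions are NP-hard:

- whether a graph of maximum degree three has independence number at least $r$, or less than $(1-\gamma_0)r$;
- whether a graph with $m$ edges has maximum cut at least $\alpha_0m$, or at most $\beta_0m$.

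We also need a perturbation lemma and a hardness result for linear equations that tolerates small errors.

**Lemma 4.2.** *Let $B$ act on an $N$-dimensional Hilbert space. Suppose that it has an eigenbasis $z_1,\dots,z_N$ of condition number at most $\kappa$, and that its $N$ eigenvalues are at pairwise distance at least $\sigma$. If*
$$\|(I-P_{\mathcal W})BP_{\mathcal W}\|\le\epsilon\le\sigma/(4\kappa),$$
*then there is a set $J$ with $|J|=\dim\mathcal W$ such that*
$$\operatorname{dist}(v,\mathcal W)\le\frac{4N\kappa^2\epsilon}{\sigma}\|v\|\qquad\text{for all }v\in\operatorname{span}\{z_i:i\in J\}.$$

*Proof.* The operator $B'=B-(I-P_{\mathcal W})BP_{\mathcal W}$ leaves $\mathcal W$ invariant. Consider the circles of radius $\sigma/2$ about the eigenvalues of $B$. On these circles, the resolvent of $B$ has norm at most $2\kappa/\sigma$. The resolvent of any operator on the segment from $B$ to $B'$ then has norm at most $4\kappa/\sigma$.

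Each circle thus encloses exactly one eigenvalue of $B'$, which is simple. By the resolvent identity, the corresponding Riesz projections satisfy $\|E_i-E_i'\|\le4\kappa^2\epsilon/\sigma$. Since $B'$ has simple spectrum, $\mathcal W=\operatorname{ran}\sum_{i\in J}E_i'$ for some $J$. Now compare $v=\sum_{i\in J}E_iv$ with $\sum_{i\in J}E_i'v\in\mathcal W$. ∎

**Lemma 4.3.** *For each $c\in(0,1)$ there are $B_0\ge1$ and $\xi\in(0,1]$ with the following property. Consider $N$ integer equations $a_i^\top x=b_i$ in $n\le N$ unknowns, with $\|a_i\|,|b_i|\le B_0$. Given such a system and an integer $r$, it is NP-hard to distinguish between the following cases:*

- *some $x\in\{\pm1\}^n$ satisfies at least $r$ equations;*
- *for every $x\in\mathbb C^n$, fewer than $cr$ indices satisfy $|a_i^\top x-b_i|\le\xi$.*

*Proof.* Take a maximum cut instance with $m$ edges and no isolated vertices. For each edge $uv$, write the five equations
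$$x_u=1,\qquad x_u=-1,\qquad x_v=1,\qquad x_v=-1,\qquad x_u+x_v=0.$$
At most three of these hold to within $1/2$. If three do, then $\operatorname{Re}x_u$ and $\operatorname{Re}x_v$ have opposite signs. A sign vector satisfies three exactly when it cuts the edge, and two otherwise.

If the maximum cut is large, some sign vector therefore satisfies at least a fraction $y_1=(2+\alpha_0)/5$ of the equations. If it is small, no complex vector satisfies more than a fraction $y_0=(2+\beta_0)/5<y_1$ to within $1/2$.

We amplify this gap as in [1]. Write the equations as $f_i(x)=0$. For each $p$-tuple $(i_1,\dots,i_p)$ and each $s\in\{1,\dots,T\}$, form the equation
$$\sum_{j=1}^ps^{j-1}f_{i_j}(x)=0.$$
Suppose that $p$ of the $T$ equations of one tuple hold to within $\xi$. If $\xi=\xi(p,T)$ is small enough, inverting a Vandermonde matrix gives $|f_{i_j}(x)|\le1/2$ for all $j$. The two fractions thus become at least $y_1^p$ and at most $y_0^p+p/T$.

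Choose constants $p$, and then $T$, with $y_0^p+p/T<cy_1^p$. Take $N=T(5m)^p$ and $r=\lceil y_1^pN\rceil$. The norms $\|a_i\|$ and $|b_i|$ are bounded in terms of $p$ and $T$. ∎

*Proof of Theorem 4.1.* (i) Take a graph on $N$ vertices with maximum degree three. Let $H$ be its adjacency matrix plus $3I$, so that $0\preceq H\preceq6I$. Let $\Lambda$ be diagonal with entries $(N+\mathrm ij)/(N-\mathrm ij)$ for $1\le j\le N$. These lie on $\mathbb T$ and are at pairwise distance at least $1/N$. Set
$$\delta=10^{-5}N^{-2},\qquad \mathbf G=\mathbf L=I,\qquad \mathbf A=\Lambda(I-\delta^2H/2).$$
The contraction $\mathbf A$ is the upper left block of a $2N\times2N$ unitary matrix $T$. The map $F(x)=T^\top x$ preserves the standard complex Gaussian measure, and its first $N$ coordinate functions have these three matrices.

For $w\in\mathcal W$, in coordinates,
$$\operatorname{dist}(\mathcal Kw,\mathcal W)^2=w^*(I-\mathbf A^*\mathbf A)w+\|(I-P_{\mathcal W})\mathbf Aw\|^2.\tag{4.1}$$
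Moreover, $\|\mathbf A-\Lambda\|\le3\delta^2$ and
$$(1-2\delta^2)\delta^2H\preceq I-\mathbf A^*\mathbf A\preceq\delta^2H.$$
The coordinate subspace of an independent set therefore has $\sin^2\theta\le3\delta^2+9\delta^4$. An independent set of size $r$ gives $\Theta_r\le\delta_0:=1.733\,\delta$.

Conversely, suppose that $\sin\theta(\mathcal W)\le1.15\,\delta_0<1.995\,\delta$. By (4.1), $\|(I-P_{\mathcal W})\Lambda P_{\mathcal W}\|\le3\delta$. Lemma 4.2 gives a vertex set $J$ of size $\dim\mathcal W$ such that every unit vector supported on $J$ lies within $12N^2\delta=1.2\cdot10^{-4}$ of $\mathcal W$.

If $J$ contained an edge $ij$, then $v=(e_i+e_j)/\sqrt2$ would satisfy $\|H^{1/2}v\|=2$, and hence $\|H^{1/2}P_{\mathcal W}v\|>1.999$. Applying (4.1) to $P_{\mathcal W}v$ would give $\sin\theta(\mathcal W)>1.995\,\delta$, a contradiction. So $J$ is independent, which proves (i).

(ii) Take an instance from Lemma 4.3, with $\xi$ rational. Define
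$$B_1=\lceil(B_0+1)\sqrt N\rceil,\quad \kappa=\lceil8B_1^2/\xi\rceil^{\lceil1/\eta\rceil},\quad q=\frac{B_1}\kappa,\quad \sigma=\frac1{4N\kappa},\quad \delta=\frac1{100N^2\kappa^4}.$$
In $\mathbb C^{n+N+1}$, let $z_i=(a_i,qe_i,0)$, let $\mathcal V$ be the span of the $z_i$, and let $e_*$ be the last coordinate vector. The matrix with columns $z_i$ has singular values in $[q,B_1]$, so its condition number is at most $\kappa$. Define a real matrix $T$ by
$$Tz_i=(1+i\sigma)z_i+\delta b_ie_*\quad(1\le i\le N),\qquad T=I\ \text{ on }\mathcal V^\perp.$$
For $v\in\mathcal V$, write $Tv=Bv+f(v)e_*$ with $Bv\in\mathcal V$. Then
$$\|B-I\|\le\kappa N\sigma=\tfrac14,\qquad \|f\|\le\delta B_1/q=\delta\kappa\le\tfrac14,$$
so $\|T-I\|\le1/2$.

The map $F(x)=T^\top x/2$ is an invertible strict contraction of $\mathbb R^{n+N+1}$. Its Koopman operator is bounded on $L^2$ of the standard Gaussian measure, and it acts as $T/2$ on linear observables. The dictionary $\psi_i(x)=z_i^\top x$ has rational matrices and $s_+/s_-\le3$. The factor $1/2$ affects neither angles nor eigenvectors, so we work with $T$. Put $\delta_0=2B_1\delta$.

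Suppose that $x\in\{\pm1\}^n$ satisfies the equations indexed by $J$, and let $\mathcal S=\operatorname{span}\{z_i:i\in J\}$. This subspace is invariant under $B$, and $\kappa(\mathcal S)\le\kappa$. For $v=\sum_{i\in J}c_iz_i$,
$$|f(v)|=\delta\Bigl|x^\top\sum_{i\in J}c_ia_i\Bigr|\le\delta\sqrt N\,\|v\|,\qquad \|Bv\|\ge\tfrac34\|v\|.$$
Hence $\tan\theta(\mathcal S)\le\delta_0$.

Conversely, let $\epsilon=\xi\delta/(4q)$. Then $\epsilon/\delta_0=\xi\kappa/(8B_1^2)\ge\kappa^{1-\eta}$. Suppose that $\sin\theta(\mathcal W)\le\epsilon$. For $w\in\mathcal W$,
$$\|(I-P_{\mathcal W})Bw\|^2+|f(w)|^2=\operatorname{dist}(Tw,\mathcal W)^2\le4\epsilon^2\|w\|^2.$$
Since $2\epsilon\le\delta\kappa\le\sigma/(4\kappa)$, Lemma 4.2 applies. It gives a set $J$ of size $\dim\mathcal W$ such that every unit vector $v\in\operatorname{span}\{z_i:i\in J\}$ lies within $32N^2\kappa^3\epsilon$ of $\mathcal W$. For such $v$,
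$$|f(v)|\le|f(P_{\mathcal W}v)|+\|f\|\operatorname{dist}(v,\mathcal W)\le2\epsilon+32N^2\kappa^4\delta\,\epsilon\le3\epsilon.$$
On this span, $f/\delta$ is therefore represented by a vector $(x,y,0)$ of norm at most $3\epsilon/\delta$. Evaluating at $z_i$ gives $b_i=a_i^\top x+qy_i$, so
$$|a_i^\top x-b_i|\le3q\epsilon/\delta\le\xi\qquad(i\in J).$$
In the second case of Lemma 4.3, this forces $\dim\mathcal W=|J|<cr$. Finally, $\kappa\ge N$, and both $\kappa$ and $1/\delta_0$ are polynomially bounded in $N$. ∎

## 5. Retaining prescribed observables

A model must often contain a given nonzero space $\mathcal E\subset\mathcal V$, such as the span of the state coordinates. Algorithm 3.1 does not enforce this. Throughout this section, $\mathcal K$ is an isometry.

### 5.1. A convex formula for the best angle

Identify $\mathcal V$ with $\mathbb C^N$. For $\dim\mathcal E\le r\le N$, consider the SDP
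$$\beta=\min\bigl\{\|\mathbf C_2Y\mathbf C_2^*-\mathbf C_1Y\mathbf C_1^*\|:\ P_{\mathcal E}\preceq Y\preceq I,\ \operatorname{tr}Y\le r\bigr\}.\tag{5.1}$$

**Theorem 5.1 (Refinement with prescribed observables).** *Every $\mathcal S$ with $\mathcal E\subset\mathcal S\subset\mathcal V$ and $\dim\mathcal S\le r$ satisfies $\sin\theta(\mathcal S)\ge\beta$. Conversely, for every $\gamma\in(0,1]$ there is a subspace $\mathcal W$ with*
$$\mathcal E\subset\mathcal W\subset\mathcal V,\qquad \dim\mathcal W\le(1+\gamma)r,\qquad \sin\theta(\mathcal W)\le C\beta/\gamma,$$
*where $C$ is a universal constant.*

For $r=N$, program (5.1) thus determines the best attainable invariance error up to the factor $C$. The number $\beta$ is computable in polynomial time. The construction of $\mathcal W$ calls the following theorem once, and we make no claim about the running time of that step.

**Theorem (Kachkovskiy–Safarov [18]).** *There is a universal constant $C_0$ such that every square matrix $T$ lies within $C_0\|TT^*-T^*T\|^{1/2}$ of a normal matrix.*

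We also use the following consequence of Fourier inversion. For $f\in C_c^\infty(\mathbb R)$, there is $C_f$ such that, for Hermitian $X,X'$ and unitary $U$ of any size,
$$\|f(X)-f(X')\|\le C_f\|X-X'\|,\qquad \|[U,f(X)]\|\le C_f\|[U,X]\|.\tag{5.2}$$

**Lemma 5.2.** *Let $U$ be a unitary matrix and $0\preceq X\preceq I$. There is an orthogonal projection $P$ with*
$$\ker(I-X)\subset\operatorname{ran}P\subset\operatorname{ran}X,\qquad \|[U,P]\|\le C_1\|[U,X]\|,$$
*where $C_1$ is universal.*

*Proof.* Let $b=\|[U,X]\|$, and let $c>0$ be a small universal constant. If $b=0$ or $b\ge c$, take the projection onto $\operatorname{ran}X$.

Otherwise, put $R=c/b>1$ and $T=(RI+X)U$. Then $\|TT^*-T^*T\|\le2(R+1)b\le4c$. There is therefore a normal $T'$ with $\|T-T'\|\le\nu:=2C_0\sqrt c$, and we take $c$ so small that $\nu\le1/10$. Write its polar decomposition as $T'=(RI+X')U'$, where the unitary $U'$ commutes with the Hermitian matrix $X'$. We have $RI+X'\succeq(R-\nu)I$ and
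$$(RI+X')(X'-X)+(X'-X)(RI+X)=T'T'^*-TT^*.$$
The right-hand side has norm at most $5R\nu$. Testing the identity on an extremal eigenvector of $X'-X$ gives
$$\|X'-X\|\le5R\nu/(2R-\nu)\le3\nu.$$
From $(RI+X)(U-U')=T-T'+(X'-X)U'$ we then get $\|U-U'\|\le4\nu/R$.

Let $S=\operatorname{sgn}(X'-I/2)$, with $\operatorname{sgn}0=1$. This matrix commutes with $U'$, so $\|[U,S]\|\le8\nu/R\le b/c$.

It remains to correct $S$ so that the inclusions hold exactly. Fix a real $\chi\in C_c^\infty((0,1))$ equal to $1$ near $1/2$. Fix a real $\varphi\in C_c^\infty(\mathbb R)$ equal to $\operatorname{sgn}(x-1/2)(1-\chi(x)^2)$ on $[-1,2]$. Set
$$S_1=\varphi(X)+\chi(X)S\chi(X).$$
Replacing $X$ by $X'$ in this formula gives $S$. By (5.2), $\|S_1-S\|\le1/2$ once $c$ is small enough. All eigenvalues of $S_1$ then have modulus in $[1/2,3/2]$, so its positive spectral projection $P$ is a fixed smooth function of $S_1$. Applying (5.2) to that function, to $\varphi$ and to $\chi$ gives $\|[U,P]\|\le C_1b$.

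Finally, $S_1=I$ on $\ker(I-X)$ and $S_1=-I$ on $\ker X$. This gives the inclusions. ∎

*Proof of Theorem 5.1.* Extend the isometry $\mathcal K|_{\mathcal V}$ to a unitary $U$ on the finite-dimensional space $\mathcal V+\mathcal{KV}$, and extend $Y$ by zero. The objective in (5.1) is then $\|UYU^*-Y\|=\|[U,Y]\|$. For $Y=P_{\mathcal S}$ it equals $\sin\theta(\mathcal S)$, by (2.1). This proves the lower bound.

Let $Y$ be optimal. Fix $f\in C_c^\infty((-1/2,1/2))$ with $0\le f\le1=f(0)$, and put $X=f((Y-I)/\gamma)$. Then $X=I$ on $\mathcal E$, and $\|[U,X]\|\le C_f\beta/\gamma$ by (5.2). The range of $X$ is spanned by eigenvectors of $Y$ with eigenvalues above $1-\gamma/2$. It therefore lies in $\mathcal V$ and has dimension at most $r/(1-\gamma/2)\le(1+\gamma)r$. Take $\mathcal W=\operatorname{ran}P$, with $P$ from Lemma 5.2. ∎

### 5.2. Convergence

Finite sections along almost invariant subspaces are known to approximate the spectra of normal operators well [7, 22]. Theorem 5.1 shows that, for a unitary Koopman operator, every complete sequence of dictionaries contains such subspaces, and that (5.1) detects them.

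**Corollary 5.3.** *Let $\mathcal K$ be unitary, and let $\mathcal V_1\subset\mathcal V_2\subset\cdots$ satisfy $\dim\mathcal V_N=N$ and have dense union. Let $\beta(d,N)$ be the value of (5.1) for $\mathcal E=\mathcal V_d$, $\mathcal V=\mathcal V_N$ and $r=N$. Let $d_N$ be the largest $d\le N$ with $\beta(d,N)\le1/d$. Let $\mathcal W_N\supset\mathcal V_{d_N}$ be given by Theorem 5.1 with $\gamma=1$.*

*Then $d_N\to\infty$ and $\theta(\mathcal W_N)\to0$, and the spectrum of $T_{\mathcal W_N}$ converges to that of $\mathcal K$ in the Hausdorff metric.*

*Proof.* Since $\beta(1,N)\le1$, the number $d_N$ is well defined. Fix $d$ and $\epsilon>0$. Partition $\mathbb T$ into finitely many arcs of length at most $\epsilon$, and let $E_j$ be the corresponding spectral projections of $\mathcal K$. The finite-dimensional space $\mathcal S=\bigoplus_jE_j\mathcal V_d$ contains $\mathcal V_d$. It is invariant under $\sum_j\lambda_jE_j$, where $\lambda_j$ is a point of the $j$th arc. This operator is within $\epsilon$ of $\mathcal K$, so $\sin\theta(\mathcal S)\le\epsilon$.

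For $N\ge d$, the spaces $P_{\mathcal V_N}\mathcal S$ contain $\mathcal V_d$, and their projections converge in norm to $P_{\mathcal S}$. Hence $\limsup_N\beta(d,N)\le\epsilon$. It follows that $d_N\to\infty$ and $\sin\theta(\mathcal W_N)\le C/d_N\to0$.

By (2.2) and the normality of $\mathcal K$, each eigenvalue of $T_{\mathcal W_N}$ is within $\theta(\mathcal W_N)$ of the spectrum of $\mathcal K$. Conversely, let $\lambda$ belong to that spectrum. Some unit vector $g$ in some $\mathcal V_d$ satisfies $\|(\mathcal K-\lambda)g\|<\epsilon$. For large $N$, we have $g\in\mathcal W_N$ and $\|(T_{\mathcal W_N}-\lambda)g\|<2\epsilon$. The unitary $T_{\mathcal W_N}$ then has an eigenvalue within $2\epsilon$ of $\lambda$. Compactness of the spectrum makes the convergence uniform in $\lambda$. ∎

Invertibility cannot be dropped. If a unit vector $g$ is orthogonal to $\mathcal{KH}$, then (2.1) gives $\sin\theta(\mathcal W)\ge\|P_{\mathcal W}g\|$ for every $\mathcal W$.

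## 6. Conclusion

For measure-preserving systems, the matrices that measure invariance also suffice to optimize it, up to constants independent of the dictionary size. The value of the SDP certifies what a dictionary cannot achieve, so a poor result can be traced to the dictionary itself. For general systems, efficient refinement loses a factor equal to the eigenvector condition number, and the exponent of this factor is optimal unless $\mathrm P=\mathrm{NP}$.

Several questions remain open. We do not know whether a constant factor is achievable in the measure-preserving case with no loss of dimension. Our subspaces are complex, as in [10], and we have not treated the additional requirement of a real basis. The results are theoretical, and large dictionaries will call for solvers that exploit the structure of (3.2) better than general interior-point methods [21].
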